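# Consistency and Combined Restrictions in Learning Indexable Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning indexed families from text, with a freely chosen, uniformly decidable hypothesis space. Berger et al. showed that total learners obeying any one of six restrictions can be made consistent, and asked about four more. We decide this question for every conjunction of the twelve restrictions in their study. The answer covers Gold-style, partially set-driven and set-driven learners, under both syntactic and semantic convergence. Consistency is free for each single restriction, but not for every conjunction, and one explicit family witnesses all the exceptions.

Our results answer all three open problems of Berger et al. positively. We also extend their map to all three kinds of learners, both kinds of convergence, and partial, total or consistent learners. The extended map has exactly eight learning powers.

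## 1 Introduction

In *inductive inference*, an algorithm reads an endless list of the members of an unknown set of natural numbers and guesses a description of that set after each step. After reading $6, 12, 18$ it may guess the multiples of $6$, and on reading $9$ it may move to the multiples of $3$. In Gold's model [Gol67] it succeeds if its guesses settle on a correct description. Following Angluin [Ang80], we study *indexed families*, the classes with a uniformly decidable membership problem; see [LZZ08] for a survey. The learner may take its guesses from any such family.

A learner is *consistent* if every guess contains the data read so far. For indexed families an inconsistent guess can be detected and repaired, but the repair may destroy other properties of the learner. Berger et al. [B+20] study twelve such properties. Their consistency theorem says that six of them, each taken alone, can be preserved. They also chart the properties for Gold-style and set-driven explanatory learners, and find five learning powers. They leave three problems open.

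1. Can (strongly) non-U-shaped and (strongly) decisive learners be made consistent?
2. Can strongly decisive learners be made partially set-driven?
3. Are syntactic and semantic convergence equally powerful for partial set-driven learners?

In Section 3 we replace the consistency theorem by an exact criterion for arbitrary conjunctions of the twelve restrictions. The twelve are monotonicity, strong monotonicity, six *cautious* restrictions that rule out overgeneralization, and four *decisive* restrictions that limit returns to abandoned guesses. Theorem 3 shows that consistency reduces the power of total learners precisely when the conjunction includes monotonicity, omits strong monotonicity, and

- includes a cautious restriction, or
- includes a decisive restriction while the learner cannot see the order of the data.

For example, monotone learners and conservative learners can each be made consistent, but learners that are both cannot in general. Two of the normal forms used in the proof, Lemmas 4 and 5, also solve the three problems above.

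In Section 4 we complete the map of single restrictions, shown in Figure 1. Set-driven monotone learning is the only place where totality or the mode of convergence matters, and there both do.

| Restriction | Gold-style or partially set-driven | Set-driven |
|---|---|---|
| none, or a decisive one | $\mathsf E$ | $\mathsf C$ |
| a cautious one | $\mathsf C$ | $\mathsf C$ |
| monotone | $\mathsf M$ | four different powers |
| strongly monotone | $\mathsf S$ | $\mathsf S$ |

*Figure 1.* The eight learning powers. We have $\mathsf S\subsetneq\mathsf M\subsetneq\mathsf C\subsetneq\mathsf E$. The four set-driven monotone powers form a diamond strictly between $\mathsf S$ and $\mathsf M$.

Besides [B+20], the closest work is that of Lange and Zeugmann [LZ96] on order independence for indexed families. In particular, they make conservative explanatory learners set-driven. Jain, Stephan and Ye [JSY08] study how non-U-shaped learning of indexed families depends on the hypothesis space. When hypotheses are enumeration programs, Carlucci et al. [CJKS06] show that consistent learners can be made decisive, and Doskoč and Kötzing [DK20b] map monotone learning. These last two works do not provide uniformly decidable hypotheses. Techniques taken from earlier work are credited where we use them.

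## 2 Preliminaries

We use the framework of [B+20], whose theorem and problem numbers we quote from the arXiv version. For computability theory see [Rog87].

### 2.1 Language Learning in the Limit

For $X\subseteq\mathbb N$, put $X|n=X\cap[0,n]$. We fix a computable pairing bijection $\langle\cdot,\cdot\rangle$ and code finite objects as numbers. A *text* is a function $T\colon\mathbb N\to\mathbb N\cup\{\#\}$, and $T[n]$ is its prefix of length $n$. The *content* of a text or sequence is the set of numbers occurring in it. A text *for* $L$ has content $L$.

A finite sequence is *over* $X$ if its content is a subset of $X$. We write $\mathrm{Seq}(X,t)$ for the set of sequences over $X$ of length at most $t$, and $\sigma\subseteq\tau$ if $\sigma$ is a prefix of $\tau$.

A family $(L_i)_{i\in\mathbb N}$ is *indexed* if "$x\in L_i$" is decidable. A *hypothesis space* is an indexed family $(H_e)_{e\in\mathbb N}$, and a *learner* is a partial computable function $h$. Its $n$-th hypothesis $p(n)$ on $T$ is

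- $h(T[n])$ for a *Gold-style* learner ($\mathbf G$);
- $h(\mathrm{content}(T[n]),n)$ for a *partially set-driven* learner ($\mathbf{Psd}$);
- $h(\mathrm{content}(T[n]))$ for a *set-driven* learner ($\mathbf{Sd}$).

Each kind is a special case of the one above it. We write $H_h(\sigma)$ for the language that $h$ conjectures after reading $\sigma$, and also $H_h(D)$ if $h$ is set-driven.

Let $L=\mathrm{content}(T)$, $D_n=\mathrm{content}(T[n])$ and $K_n=H_{p(n)}$. *Behaviorally correct* learning ($\mathbf{Bc}$) requires that $p$ is total and $K_n=L$ for almost all $n$. *Explanatory* learning ($\mathbf{Ex}$) also requires that $p$ is eventually constant. The other restrictions require the following for all $i\le j\le k$.

| Restriction | Condition |
|---|---|
| consistent, $\mathbf{Cons}$ | $D_i\subseteq K_i$ |
| strongly monotone, $\mathbf{SMon}$ | $K_i\subseteq K_j$ |
| monotone, $\mathbf{Mon}$ | $K_i\cap L\subseteq K_j$ |
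| target-cautious, $\mathbf{Caut_{Tar}}$ | not $L\subsetneq K_i$ |
| cautious, $\mathbf{Caut}$ | not $K_j\subsetneq K_i$ |
| weakly monotone, $\mathbf{WMon}$ | $D_j\subseteq K_i\Rightarrow K_i\subseteq K_j$ |
| semantically conservative, $\mathbf{SemConv}$ | $D_{i+1}\subseteq K_i\Rightarrow K_i=K_{i+1}$ |
| conservative, $\mathbf{Conv}$ | $D_{i+1}\subseteq K_i\Rightarrow p(i)=p(i+1)$ |
| witness-based, $\mathbf{Wb}$ | $p(i)\ne p(j)\Rightarrow (D_k\cap K_k)\setminus K_i\neq\emptyset$ |
| non-U-shaped, $\mathbf{NU}$ | $K_i=K_k=L\Rightarrow K_i=K_j$ |
| strongly non-U-shaped, $\mathbf{SNU}$ | $K_i=K_k=L\Rightarrow p(i)=p(j)$ |
| decisive, $\mathbf{Dec}$ | $K_i=K_k\Rightarrow K_i=K_j$ |
| strongly decisive, $\mathbf{SDec}$ | $K_i=K_k\Rightarrow p(i)=p(j)$ |

We group them as
$$
\begin{aligned}
\Delta_{\rm caut}&=\{\mathbf{Caut_{Tar}},\mathbf{Caut},\mathbf{WMon},\mathbf{SemConv},\mathbf{Conv},\mathbf{Wb}\},\\
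\Delta_{\rm dec}&=\{\mathbf{NU},\mathbf{SNU},\mathbf{Dec},\mathbf{SDec}\},\\
\Delta_{\rm all}&=\Delta_{\rm caut}\cup\Delta_{\rm dec}\cup\{\mathbf{Mon},\mathbf{SMon}\}.
\end{aligned}
$$
Juxtaposition denotes conjunction, a set $\Delta\subseteq\Delta_{\rm all}$ stands for the conjunction of its members, and $\mathbf T$ is the empty conjunction.

The *learning power* $[\tau(\alpha)\mathbf{Txt}\beta\delta]_{\bf ind}$ is the set of indexed families $\mathcal L$ for which some $\beta$-learner, with some hypothesis space, satisfies $\alpha$ on all texts and $\delta$ on all texts for members of $\mathcal L$. The prefix $\tau(\alpha)$ may be absent; if present, it entails totality. The prefix $\mathcal R$ demands totality alone.

### 2.2 Normal Forms

Our normal forms achieve many restrictions at once because of the following standard implications.

**Lemma 1.** *On any text on which $\mathbf{Bc}$ holds:*

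1. *$\mathbf{Cons}$ and $\mathbf{Conv}$ together imply $\mathbf{Wb}$, and $\mathbf{Wb}$ implies every member of $\Delta_{\rm caut}\cup\Delta_{\rm dec}$.*
2. *Every member of $\Delta_{\rm caut}$ implies $\mathbf{Caut_{Tar}}$.*
3. *Every member of $\Delta_{\rm dec}$ follows from $\mathbf{SDec}$ and implies $\mathbf{NU}$. Also, $\mathbf{SMon}$ implies $\mathbf{Mon}$.*

*Proof.* Let $i\le j\le k$ and $p(i)\ne p(j)$. Under $\mathbf{Conv}$, the first mind change after $i$ yields an element of $D_j\setminus K_i$. Under $\mathbf{Cons}$ it lies in $K_k$, which gives $\mathbf{Wb}$.

By definition, $\mathbf{Wb}$ implies $\mathbf{Conv}$, $\mathbf{Caut}$ and $\mathbf{SDec}$, and $\mathbf{Conv}$ implies $\mathbf{SemConv}$. Induction on $j$ shows that $\mathbf{SemConv}$ implies $\mathbf{WMon}$. If $L\subsetneq K_i$, any later correct hypothesis violates both $\mathbf{Caut}$ and $\mathbf{WMon}$. Part 3 is immediate. ∎

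We use three results from the literature.

**Theorem 2.**

1. ([KP16]; [B+20, Theorem 2]) *For $\delta\in\Delta_{\rm all}\cup\{\mathbf T\}$, we have $[\mathbf{TxtG}\delta\mathbf{Bc}]_{\bf ind}=[\mathcal R\mathbf{TxtG}\delta\mathbf{Bc}]_{\bf ind}$.*
2. ([B+20, Theorem 3]) *Let $\delta\in\{\mathbf T,\mathbf{Mon},\mathbf{SMon},\mathbf{WMon},\mathbf{Caut_{Tar}},\mathbf{SemConv},\mathbf{Conv}\}$, $\beta\in\{\mathbf G,\mathbf{Psd},\mathbf{Sd}\}$ and $\delta'\in\{\mathbf{Ex},\mathbf{Bc}\}$. Then $[\tau(\mathbf{Cons})\mathbf{Txt}\beta\delta\delta']_{\bf ind}=[\mathcal R\mathbf{Txt}\beta\delta\delta']_{\bf ind}$.*
3. ([LZ96]; see [B+20, Theorems 7 and 8]) *We have $[\mathbf{TxtGMonEx}]_{\bf ind}\subsetneq[\mathbf{TxtGWMonEx}]_{\bf ind}$ and $[\mathbf{TxtSdEx}]_{\bf ind}\subsetneq[\mathbf{TxtGEx}]_{\bf ind}$.*

Of part 2 we need only the case $\delta=\mathbf{Mon}$, where it suffices to add the data to each inconsistent hypothesis.

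Suppose that $h$ $\mathbf{Bc}$-learns $L$. Then every sequence over $L$ has an extension over $L$ on which $h$ conjectures $L$. There is also a *locking sequence*: a sequence $\sigma$ over $L$ with $H_h(\sigma\tau)=L$ for all $\tau$ over $L$ [BB75]. If $h$ learns $L$ monotonically, then
$$H_h(\sigma)\cap L\subseteq H_h(\tau)\qquad\text{for all }\sigma\subseteq\tau\text{ over }L.\tag{1}$$

As in [B+20, Theorem 1], we build the hypothesis space along with the learner. Our learners output *names*, which are finite objects, and we say which set each name denotes. Membership will always be decidable uniformly in the name, so these sets form a hypothesis space.

## 3 Learning Indexable Classes Consistently under Combined Restrictions

Let $\Delta\subseteq\Delta_{\rm all}$ and $\beta\in\{\mathbf G,\mathbf{Psd},\mathbf{Sd}\}$. Call $(\Delta,\beta)$ *exceptional* if $\mathbf{Mon}\in\Delta$, $\mathbf{SMon}\notin\Delta$, and at least one of the following holds:

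- $\Delta$ meets $\Delta_{\rm caut}$;
- $\Delta$ meets $\Delta_{\rm dec}$ and $\beta\ne\mathbf G$.

The lemmas of this section combine to give our main theorem.

**Theorem 3.** *For all $\Delta\subseteq\Delta_{\rm all}$, $\beta\in\{\mathbf G,\mathbf{Psd},\mathbf{Sd}\}$ and $\delta'\in\{\mathbf{Ex},\mathbf{Bc}\}$, the equality*
$$[\tau(\mathbf{Cons})\mathbf{Txt}\beta\Delta\delta']_{\bf ind}=[\mathcal R\mathbf{Txt}\beta\Delta\delta']_{\bf ind}$$
*holds if and only if $(\Delta,\beta)$ is not exceptional. Moreover, a single family lies in*
$$[\mathcal R\mathbf{Txt}\beta\Delta\mathbf{Ex}]_{\bf ind}\setminus[\mathbf{Txt}\beta\,\mathbf{Cons}\,\Delta\mathbf{Bc}]_{\bf ind}$$
*for all exceptional pairs $(\Delta,\beta)$.*

We begin with the decisive restrictions. We search for locking sequences as in [Ful90] and *poison* failed candidates as in [CK16, B+20]. Two additions give the stronger conclusion. Each failed candidate and each fallback hypothesis receives its own poison, so no two of them coincide. Also, a candidate is used only when no earlier candidate can interrupt it.

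**Lemma 4.** *We have $[\tau(\mathbf{ConsSDec})\mathbf{TxtPsdEx}]_{\bf ind}=[\mathbf{TxtGBc}]_{\bf ind}$.*

*Proof.* Only the inclusion from right to left needs proof. Let $h$ be a total $\mathbf{TxtGBc}$-learner for $\mathcal L=(L_i)_{i\in\mathbb N}$. For $k\in\mathbb N$, put
$$X_k=\{2\langle i,y\rangle: i,y\in\mathbb N,\ 2\langle i,y\rangle\notin L_i\}\cup\{2\langle k,y\rangle+1:y\in\mathbb N\}.$$
These sets are uniformly decidable. Each differs in infinitely many places from every $L_i$ and from every other $X_{k'}$.

A *candidate* is a pair $(i,\sigma)$ with $\sigma$ over $L_i$. Number the candidates effectively. For $c=(i,\sigma)$, let $K_c=L_i$ and $S_c=\mathrm{content}(\sigma)$. Let $u_c$ be the least $u$ such that
$$H_h(\sigma\tau)|u\ne L_i|u\quad\text{for some }\tau\in\mathrm{Seq}(L_i|u,u),$$
and let $u_c=\infty$ if there is none. The relation $u_c\le s$ is decidable, and $u_c=\infty$ holds exactly if $\sigma$ is a locking sequence for $L_i$. For $L\in\mathcal L$,
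$$u_c=\infty\ \text{ and }\ S_c\subseteq L\subseteq K_c\quad\Longrightarrow\quad L=K_c,\tag{2}$$
since $h$ conjectures $L$ on some extension of $\sigma$ over $L$.

We use two kinds of names. A candidate $c$ denotes
$$\{x\in K_c:x<u_c\}\cup\{x\in X_{2c}:x\ge u_c\},$$
and an input $(D,t)$ denotes $D\cup X_{2\langle D,t\rangle+1}$.

On input $(D,t)$, let $s=\max(D\cup\{t\})$. Call $c$ *refuted* if $D\not\subseteq K_c$ or $u_c\le s$. Call $c$ *selected* if

- (a) $c\le t$ and $S_c\subseteq D$;
- (b) every $c'<c$ with $S_{c'}\subseteq K_c$ is refuted;
- (c) $c$ is not refuted.

If $c'<c$ were both selected, then $S_{c'}\subseteq D\subseteq K_c$, so $c'$ would be refuted by (b). Hence at most one candidate is selected. The new learner $g$ outputs it if it exists, and outputs $(D,t)$ otherwise.

The learner is total. It is consistent, because a selected $c$ satisfies $D\subseteq K_c|s$ and $s<u_c$.

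Next, different names that $g$ outputs denote different sets. By the choice of the $X_k$, the only possible coincidence is between candidates $c'<c$ with $u_{c'}=u_c=\infty$ and $K_{c'}=K_c$. But then $S_{c'}\subseteq K_c$, and $c'$ is refuted only when $c$ is. So $c$ is never selected.

Along any text, (a) and (b) stay true once true, and (c) stays false once false. Each candidate is therefore output during one interval of steps. A name $(D,t)$ is output at most once. Thus $g$ is strongly decisive on every text.

Finally, take a text for $L\in\mathcal L$, and let $c$ be least with $u_c=\infty$ and $K_c=L$. This candidate is never refuted and eventually satisfies (a). Let $c'<c$ with $S_{c'}\subseteq L$. By (2) and the minimality of $c$, either $u_{c'}<\infty$ or $L\not\subseteq K_{c'}$. So $c'$ is eventually refuted, and $g$ converges to $c$. ∎

A similar selection rule handles the cautious restrictions, once we have computable tell-tale sets in the sense of [Ang80, LZ96]. For set-driven learners we obtain these by a forward search, as in [DK20a] and [B+20, Lemma 19]. The search in [B+20] needs a total learner. We confine it to subsets of one $L_i$, where even a partial learner has to halt.

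**Lemma 5.** *We have*
$$[\tau(\mathbf{ConsWb})\mathbf{TxtSdEx}]_{\bf ind}=[\mathbf{TxtGCaut_{Tar}Bc}]_{\bf ind}=[\mathbf{TxtSdBc}]_{\bf ind}.$$

*Proof.* The first power is contained in the other two by Lemma 1. Let $\mathcal L=(L_i)_{i\in\mathbb N}$ belong to one of these two. We first find an indexed family $(K_c)_c$ and a computable list of explicitly given finite sets $S_c$ such that, for every $L\in\mathcal L$,

- (i) $S_c\subseteq L=K_c$ for some $c$;
- (ii) $S_c\subseteq L\subseteq K_c$ implies $L=K_c$, for every $c$.

*Case 1: $\mathcal L$ has a target-cautious $\mathbf{TxtGBc}$-learner $h$.* We may take $h$ total. Let $c$ range over all sequences $\sigma$, with $S_c=\mathrm{content}(\sigma)$ and $K_c=H_h(\sigma)$. Learning gives (i), and target-cautiousness gives (ii).

*Case 2: $\mathcal L$ has a possibly partial $\mathbf{TxtSdBc}$-learner $h$.* For $c=\langle i,n\rangle$, put $S_c=L_i|n$ and
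$$K_c=S_c\cup\{x\in L_i: x>n\text{ and }H_h(D)|x=L_i|x\text{ for all }D\text{ with }S_c\subseteq D\subseteq L_i|x\}.$$
Here $h$ is run only on subsets of $L_i$, so the $K_c$ are uniformly decidable. If $L_i|n$ includes the content of a locking sequence for $L_i$, then $K_c=L_i$. This gives (i).

For (ii), suppose that $S_c\subseteq L\subseteq K_c$ and $y\in K_c\setminus L$. Then $y>n$. Choose a finite $D$ with $S_c\subseteq D\subseteq L$ and $H_h(D)=L$, and let $x=\max(D\cup\{y\})$. We have $x\in K_c$, $x>n$ and $D\subseteq L_i|x$. Hence $y\in L_i|x=H_h(D)|x\subseteq L$, a contradiction.

In either case, call $c$ *selected* on a finite set $D$ if

- $c\le|D|$ and $S_c\subseteq D\subseteq K_c$;
- $D\not\subseteq K_{c'}$ for every $c'<c$ with $S_{c'}\subseteq K_c$.

As in Lemma 4, at most one $c$ is selected. Let $g(D)$ be this $c$, denoting $K_c$, if it exists. Otherwise let $g(D)$ be the canonical name of the finite set $D$.

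The learner $g$ is total and consistent. If $c$ is selected on $D$ and $D\subseteq D'\subseteq K_c$, then $c$ is selected on $D'$. If $g$ conjectures $D$ itself, any new datum contradicts the conjecture. So $g$ is conservative on every text. By the first paragraph of the proof of Lemma 1, which does not use $\mathbf{Bc}$, it is witness-based on every text.

Let $L\in\mathcal L$. If $L$ is finite, then $g(L)$ is correct, either trivially or by (ii). If $L$ is infinite, take the least $c$ as in (i). By (ii), every $c'<c$ with $S_{c'}\subseteq L$ has $L\not\subseteq K_{c'}$. So on every text for $L$, this $c$ is selected from some point on. ∎

A strongly monotone learner conjectures only subsets of its target, so its conjectures can be pooled [KS16]. We pool them by a closure operator whose closed sets have canonical generators.

**Lemma 6.** *We have $[\tau(\mathbf{ConsSMonWb})\mathbf{TxtSdEx}]_{\bf ind}=[\mathbf{TxtGSMonBc}]_{\bf ind}$.*

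*Proof.* For the nontrivial inclusion, let $h$ be a total $\mathbf{TxtGSMonBc}$-learner for $\mathcal L$. Say that $X$ *implies* $x$ if $x\in H_h(\sigma)$ for some $\sigma\in\mathrm{Seq}(X\cap[0,x),x)$. A set is *closed* if it contains every number it implies. Every $L\in\mathcal L$ is closed, since $H_h(\sigma)\subseteq L$ for all $\sigma$ over $L$.

For finite $D$, let $\mathrm{cl}(D)$ be its least closed superset. A number $x$ lies in $\mathrm{cl}(D)$ exactly if $x\in D$ or $\mathrm{cl}(D)\cap[0,x)$ implies $x$. This recursion decides $\mathrm{cl}(D)$ uniformly.

Let $g(D)$ be the set of elements of $\mathrm{cl}(D)$ that $\mathrm{cl}(D)$ does not imply. It is a subset of $D$, is computable from $D$, and depends only on $\mathrm{cl}(D)$. Induction along the same recursion gives $\mathrm{cl}(g(D))=\mathrm{cl}(D)$. We use $g(D)$ as a name for this closure.

On every text, $g$ is consistent and strongly monotone. If $D\subseteq D'\subseteq\mathrm{cl}(D)$, the closures agree and so $g(D)=g(D')$. Thus $g$ is conservative, and hence witness-based.

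For $L\in\mathcal L$, choose $\sigma$ over $L$ with $H_h(\sigma)=L$, and let $n$ bound its length and its content. Then $L|n$ implies every $x\in L$ with $x>n$. So $\mathrm{cl}(D)=L$ whenever $L|n\subseteq D\subseteq L$, and $g$ converges correctly. ∎

We turn to monotone learners. A number that such a learner drops is certainly outside the target. For a total $\mathbf{TxtGMonBc}$-learner $h$ of $\mathcal L$, we collect these numbers in
$$Z(D,s)=\bigcup\{H_h(\sigma)\setminus H_h(\tau):\sigma\subseteq\tau\in\mathrm{Seq}(D,s)\}.$$
This set is uniformly decidable and increases with $D$ and $s$. For $L\in\mathcal L$ we have:

- **(Z1)** If $D\subseteq L$, then $Z(D,s)\cap L=\emptyset$.
- **(Z2)** If $\sigma$ is over $L$, then $H_h(\sigma)\setminus L\subseteq Z(L|r,r)$ for all large $r$.

Here (Z1) follows from (1). For (Z2), extend $\sigma$ over $L$ to some $\tau$ with $H_h(\tau)=L$.

With enumeration programs as hypotheses, monotonically learnable classes are strongly decisively learnable [KP16]. The sets $Z$ let us obtain monotonicity, strong decisiveness and consistency together.

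**Lemma 7.** *We have $[\tau(\mathbf{Cons})\mathbf{TxtGMonSDecEx}]_{\bf ind}=[\mathbf{TxtGMonBc}]_{\bf ind}$.*

*Proof.* For the nontrivial inclusion, take $h$, $\mathcal L$ and $Z$ as above. Write $Z(\sigma)=Z(\mathrm{content}(\sigma),|\sigma|)$. The name $\sigma$ denotes
$$K(\sigma)=\mathrm{content}(\sigma)\cup(H_h(\sigma)\setminus Z(\sigma)).$$
The learner $g$ starts with the empty sequence as its name. On a nonempty input $\sigma$, let $\rho$ be its previous name. It switches to $\sigma$ if

- (a) $\mathrm{content}(\sigma)\not\subseteq K(\rho)$, or
- (b) some $y\le|\sigma|$ lies in $K(\rho)\cap Z(\sigma)$.

Otherwise it keeps $\rho$. This learner is total and consistent.

Fix a text $T$ for $L\in\mathcal L$. By (Z1),
$$K(T[n])\cap L=\mathrm{content}(T[n])\cup(H_h(T[n])\cap L).$$
This set increases with $n$, so $g$ is monotone.

After a switch by (a), all later conjectures contain a number missing from $K(\rho)$. After a switch by (b), we have $y\notin L$ by (Z1), so all later conjectures omit the number $y\in K(\rho)$. An abandoned language therefore never returns, and $g$ is strongly decisive.

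If $K(\rho)=L$, neither (a) nor (b) can occur. If $K(\rho)\ne L$, then $\rho$ is eventually abandoned: a missing element of $L$ triggers (a), and a surplus element triggers (b) by (Z2). As $K(T[n])=L$ for almost all $n$, the learner converges correctly. ∎

Now we treat the exceptions. Consistency and monotonicity together force certain numbers into a conjecture. In the family below they force a proper superset of a possible target. If the order of the data is hidden, they also force the exact target at an earlier step, and a U-shape results. The family builds on the usual example separating $\mathbf{Mon}$ from $\mathbf{SMon}$, which consists of the even numbers and finite sets with odd markers (see [KP16]).

**Lemma 8.** *Some $\mathcal L\in[\mathcal R\mathbf{TxtSdMonWbEx}]_{\bf ind}$ lies in neither $[\mathbf{TxtGConsMonCaut_{Tar}Bc}]_{\bf ind}$ nor $[\mathbf{TxtPsdConsMonNUBc}]_{\bf ind}$. Both negative statements hold even for noncomputable learners.*

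*Proof.* Let $A$ be the set of even numbers and $A_m=\{2k:k<m\}$. The numbers
$$b_{m,k}=6\langle m,k\rangle+5,\qquad c_{m,n}=6\langle m,n\rangle+7,\qquad c'_{m,n}=6\langle m,n\rangle+9$$
are distinct, odd and greater than $3$. For $m<n$, put
$$
\begin{aligned}
B_m&=A\cup\{b_{m,k}:k\in\mathbb N\},\\
F_{m,n}&=A_m\cup\{b_{m,k}:k<n\}\cup\{c_{m,n},c'_{m,n}\},\\
U_{m,n}&=F_{m,n}\cup A,\\
V_{m,n}&=F_{m,n}\cup A_n\cup\{b_{m,n}\}.
\end{aligned}
$$
Let $\mathcal L$ consist of $A$, all $B_m$, $U_{m,n}$ and $V_{m,n}$, and all sets $F_{m,n}\cup\{y,z\}$ with $y\in\{1,3\}$ and $z$ odd. We allow $z=y$. This is an indexed family.

*A learner for $\mathcal L$.* On input $D$, use the first applicable rule below, with $m<n$ and with the least parameters if several apply.

1. If $c_{m,n},c'_{m,n}\in D$ and $D$ meets $\{1,3\}$, conjecture $F_{m,n}\cup D$.
2. If $c_{m,n},c'_{m,n},2m,b_{m,n}\in D$, conjecture $V_{m,n}$.
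3. If $c_{m,n},c'_{m,n},2n\in D$, conjecture $U_{m,n}$.
4. If $2m,b_{m,0},b_{m,1}\in D$, conjecture $B_m$.
5. Conjecture $A$.

Each conjectured language gets one fixed name. The learner is total and computable.

On a text for $A$ it always conjectures $A$. On a text for $B_m$ it moves from $A$ to $B_m$. Note that $b_{m,n}\notin U_{m,n}$, $2n\notin V_{m,n}$ and $2m\in V_{m,n}$. So on a text for $U_{m,n}$ or $V_{m,n}$ it conjectures $A$, then possibly $B_m$, and then the target forever.

Consider a target $F_{m,n}\cup\{y,z\}$. It contains both $c$-markers only for the pair $(m,n)$, and it contains neither $2m$ nor $2n$. For $m'\ne m$ it contains at most one of $b_{m',0}$ and $b_{m',1}$. Thus Rules 2–4 never apply. The learner conjectures $A$, and then the sets $F_{m,n}\cup D$, which increase to the target.

All these runs are monotone. For the last one, note that $A$ meets the target in $A_m\subseteq F_{m,n}$. They are also witness-based. The datum $b_{m,0}$ separates $B_m$ from $A$. The datum $c_{m,n}$ separates each conjecture of Rules 1–3 from $A$ and $B_m$. Two different conjectures of Rule 1 differ by a datum in the later one.

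*The negative statements.* Let $h$ $\mathbf{Bc}$-learn $\mathcal L$ consistently and monotonically. Choose $\sigma$ over $A$ with $H_h(\sigma)=A$, and then $m$ such that $\sigma$ is over $A_m$. Choose $\rho$ over $B_m$ with $H_h(\rho)=B_m$, and then $n>m$ such that $\rho$ is over $A_n\cup\{b_{m,k}:k<n\}$. We drop the subscripts of $F$, $U$ and $V$. Both sequences are over $U\cap V=F\cup A_n$.

Let $\rho'$ be any extension of $\rho$ with content $U\cap V$. Consistency gives $F\subseteq H_h(\rho')$. Applying (1) to $U$ gives $A\subseteq H_h(\rho')$, and applying it to $V$ gives $b_{m,n}\in H_h(\rho')$. Therefore
$$H_h(\rho')\supsetneq U.\tag{3}$$
As $\rho'$ is over $U$, the learner is not target-cautious.

Now assume that $h$ is partially set-driven. Let $\sigma'$ extend $\sigma$ and have content $F$. We claim that $H_h(\sigma')=U$. Consistency and (1) for $U$ give $U\subseteq H_h(\sigma')$.

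Conversely, let $z\notin U$. Then $z$ is odd; pick $y\in\{1,3\}\setminus\{z\}$. Since $F\cup\{y\}\in\mathcal L$, some extension $\tau$ of $\sigma'$ over $F\cup\{y\}$ has $H_h(\tau)=F\cup\{y\}$, which omits $z$. By (1) for the language $F\cup\{y,z\}$, we get $z\notin H_h(\sigma')$. This proves the claim.

Extend $\sigma'$ to $\sigma''$ and $\rho$ to $\rho'$, both with content $U\cap V$, and pad them with pauses to the same length. Then $H_h(\sigma'')=H_h(\rho')\ne U$ by (3). On any text for $U$ that begins with $\sigma''$, the learner is correct at $\sigma'$, wrong at $\sigma''$, and later correct again. This violates $\mathbf{NU}$. ∎

*Proof of Theorem 3.* We use Lemma 1 throughout. Let $(\Delta,\beta)$ be exceptional. The learner of Lemma 8 satisfies $\Delta$, because $\mathbf{SMon}\notin\Delta$. A consistent $\beta$-learner for the same family that satisfies $\Delta$ would be monotone and target-cautious, or else monotone, non-U-shaped and partially set-driven. Lemma 8 excludes both.

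Now let $(\Delta,\beta)$ be nonexceptional, and let $\mathcal L\in[\mathcal R\mathbf{Txt}\beta\Delta\delta']_{\bf ind}$. One of the following cases applies, and each supplies a $\tau(\mathbf{Cons})\mathbf{Txt}\beta\Delta\delta'$-learner for $\mathcal L$.

1. $\mathbf{SMon}\in\Delta$. Use Lemma 6, whose learner satisfies all of $\Delta_{\rm all}$.
2. $\Delta\subseteq\Delta_{\rm caut}\cup\Delta_{\rm dec}$, and either $\Delta$ meets $\Delta_{\rm caut}$ or $\beta=\mathbf{Sd}$. Use Lemma 5.
3. $\Delta\subseteq\Delta_{\rm dec}$ and $\beta\ne\mathbf{Sd}$. Use Lemma 4.
4. $\mathbf{Mon}\in\Delta\subseteq\Delta_{\rm dec}\cup\{\mathbf{Mon}\}$ and $\beta=\mathbf G$. Use Lemma 7.
5. $\Delta=\{\mathbf{Mon}\}$ and $\beta\neq\mathbf G$. Use Theorem 2(2).

The reverse inclusion holds because $\tau(\mathbf{Cons})$-learners are total. ∎

A single restriction is never exceptional, so Theorem 3 answers Open Problem 1 of [B+20]. Lemma 4 answers Open Problem 2, with a learner that is also consistent and obeys both restrictions on all texts. Lemma 5 gives $[\mathbf{TxtSdEx}]_{\bf ind}=[\mathbf{TxtSdBc}]_{\bf ind}$, which answers Open Problem 3.

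## 4 Extended Map for Learning Indexed Families

This section establishes Figure 1. Put
$$\mathsf S=[\mathbf{TxtGSMonEx}]_{\bf ind},\quad \mathsf M=[\mathbf{TxtGMonEx}]_{\bf ind},\quad \mathsf C=[\mathbf{TxtSdEx}]_{\bf ind},\quad \mathsf E=[\mathbf{TxtGEx}]_{\bf ind}.$$

**Theorem 9.** *Consider all criteria $\mathbf{Txt}\beta\delta\delta'$ with $\beta\in\{\mathbf G,\mathbf{Psd},\mathbf{Sd}\}$, $\delta\in\Delta_{\rm all}\cup\{\mathbf T\}$ and $\delta'\in\{\mathbf{Ex},\mathbf{Bc}\}$, for partial, total and $\tau(\mathbf{Cons})$-learners. They have exactly eight learning powers, distributed as in Figure 1. These are ordered as*
$$\mathsf S\subsetneq[\mathcal R\mathbf{TxtSdMonEx}]_{\bf ind}\subsetneq\begin{matrix}[\mathbf{TxtSdMonEx}]_{\bf ind}\\ [\mathcal R\mathbf{TxtSdMonBc}]_{\bf ind}\end{matrix}\subsetneq[\mathbf{TxtSdMonBc}]_{\bf ind}\subsetneq\mathsf M\subsetneq\mathsf C\subsetneq\mathsf E,$$
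*where the two stacked powers are incomparable.*

After Section 3, only monotone learners without access to the order of the data remain to be placed. Doskoč and Kötzing [DK20b] credit Lange and Zeugmann with making monotone learners of indexed families partially set-driven when the hypothesis space is free. We make no claim to that explanatory result. The next lemma starts from a behaviorally correct learner, and we prove it in full.

The proof is a finite injury construction. It cuts each $L_i$ into finitely many blocks, in such a way that the union of the blocks suggested by the data stabilizes on every target.

**Lemma 10.** *We have $[\tau(\mathbf{Cons})\mathbf{TxtPsdMonEx}]_{\bf ind}=[\mathbf{TxtGMonBc}]_{\bf ind}$.*

*Proof.* For the nontrivial inclusion, let $h$ be a total $\mathbf{TxtGMonBc}$-learner for $\mathcal L=(L_i)_{i\in\mathbb N}$, with $Z$ as in Section 3. Let $\sigma_{i,n}$ be the sequence whose entry at position $x=0,\dots,n$ is $x$ if $x\in L_i$ and $\#$ otherwise. Its content is $L_i|n$. For fixed $i$, these sequences are prefixes of one text for $L_i$.

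*Cuts and blocks.* We define uniformly decidable sets $M_i$ by recursion. Let $0\in M_i$. For $x>0$, let $n=\max(M_i\cap[0,x))$, and put $x$ into $M_i$ exactly if one of the following holds:

- $x\in M_j$ for some $j<i$;
- $x\in L_i\setminus H_h(\sigma_{i,n})$;
- $x\in L_i\setminus L_j$ for some $j<i$ with $L_i|n\subseteq L_j$.

Then $M_j\subseteq M_i$ for $j\le i$. We show by induction that each $M_i$ is finite. Choose $n_0$ so large that it bounds all $M_j$ with $j<i$, that $H_h(\sigma_{i,n})=L_i$ for all $n\ge n_0$, and that $L_i|n_0\not\subseteq L_j$ for each $j<i$ with $L_i\not\subseteq L_j$. Once $M_i$ receives an element $n\ge n_0$, none of the three conditions can hold again.

For $n\in M_i$, define the *block*
$$I_{i,n}=\{x\in L_i:x>n\text{ and }M_i\cap(n,x]=\emptyset\}.$$
No element of the block enters $M_i$. Hence:

- **(B1)** $I_{i,n}\subseteq H_h(\sigma_{i,n})$.
- **(B2)** If $j<i$ and $L_i|n\subseteq L_j$, then $I_{i,n}\subseteq L_j$.

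A block $I_{j,m}$ is *active* at $(D,s)$ if $j,m\le s$ and $L_j|m\subseteq D$. Let $P(D,s)$ be the union of $D$ and the finitely many active blocks, and let
$$Q(D,s)=D\cup(P(D,s)\setminus Z(D,s)).$$
Both sets are uniformly decidable, and $P$ increases with $D$ and $s$.

*Claim 1. If $i\le r\le s$, $M_i\cap(r,s]=\emptyset$ and $L_i|r\subseteq D\subseteq L_i|s$, then $P(D,s)=P(L_i|r,r)$.*

Only "$\subseteq$" needs proof. Let $n=\max(M_i|r)$, and let $u$ be the next element of $M_i$, or $\infty$ if there is none. Then $u>s$. The block $I_{i,n}$ is active at $(L_i|r,r)$, so
$$P(L_i|r,r)\supseteq L_i\cap[0,u)\supseteq D.$$
Let $I_{j,m}$ be active at $(D,s)$.

- If $j\le i$, then $m\in M_i$ and $m\le s$, so $m\le r$. Thus $L_j|m\subseteq D|r=L_i|r$, and the block is already active at $(L_i|r,r)$.
- If $j>i$, then $I_{j,m}\subseteq L_i$ by (B2). If $u$ is finite, then $m<u$ and $u\in M_j$. In all cases $I_{j,m}\subseteq L_i\cap[0,u)$.

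This proves Claim 1.

*Claim 2. For each $i$, we have $Q(L_i|r,r)=L_i$ for all large $r$.*

By Claim 1 and its proof, $P(L_i|r,r)$ is the same set $P_i\supseteq L_i$ for all $r\ge\max(M_i\cup\{i\})$. The set $P_i\setminus L_i$ is covered by finitely many blocks $I_{j,m}$ with $\sigma_{j,m}$ over $L_i$. By (B1) and (Z2), it is contained in $Z(L_i|r,r)$ for large $r$. Together with (Z1), this proves Claim 2.

*The learner.* A name $(E,r)$ denotes $Q(E,r)$. On input $(D,t)$, let $s=\max(D\cup\{t\})$. A pair $(i,r)$ *fits* if
$$i\le r\le s,\qquad M_i\cap(r,s]=\emptyset,\qquad L_i|r\subseteq D\subseteq L_i,\qquad Q(L_i|r,r)|s=L_i|s.$$
The learner $g$ outputs $(L_i|r,r)$ for the fitting pair with least code $\langle i,r\rangle$, and outputs $(D,s)$ if no pair fits. It is total and consistent.

By Claim 1, its conjecture $K$ on $(D,t)$ always satisfies
$$P(D,s)\setminus Z(D,s)\subseteq K\subseteq P(D,s).$$
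On a text for $L\in\mathcal L$, a conjectured element of $L$ stays in $P$ and, by (Z1), never enters $Z$. So $g$ is monotone.

Along this text, the conditions $r\le s$ and $L_i|r\subseteq D$ stay true once true, and the other conditions for fitting stay false once false. Each pair therefore fits almost always or only finitely often. By Claim 2 and the finiteness of the $M_i$, some pair fits almost always. Hence $g$ converges to the name given by the least such pair $(i,r)$.

This name denotes $L_i$. We also have $L_i|r\subseteq L\subseteq L_i$, and $n=\max M_i$ is at most $r$. Extend $\sigma_{i,n}$ over $L$ to some $\tau$ with $H_h(\tau)=L$. By (B1) and by (1) for $L_i$,
$$I_{i,n}\subseteq H_h(\sigma_{i,n})\cap L_i\subseteq H_h(\tau)=L.$$
Thus $L_i=(L_i|n)\cup I_{i,n}\subseteq L$, and the final conjecture is correct. ∎

Set-driven monotone learners behave differently. We keep the notation $A$ and $A_m$ from Lemma 8. An explanatory learner must eventually repeat a hypothesis on two nested inputs. The next family makes the larger input a target, and uses monotonicity to force an extra number into the conjecture on the smaller one.

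**Lemma 11.** *We have $[\mathcal R\mathbf{TxtSdMonBc}]_{\bf ind}\not\subseteq[\mathbf{TxtSdMonEx}]_{\bf ind}$.*

*Proof.* Let $(\varphi_e)_e$ list the partial computable functions, viewed as set-driven learners. For $p=\langle e,m\rangle$, we build finite sets $E_0\subsetneq E_1\subsetneq\cdots$, starting with $E_0=A_m\cup\{2\langle p,0\rangle+1\}$. At stage $s>0$, let $E_k$ be the last set built, and run $\varphi_e(E_k)$ for $s$ steps.

- If it does not halt, do nothing.
- If it halts, $k>0$ and $\varphi_e(E_k)=\varphi_e(E_{k-1})$, then *stop* and define $Y_p=E_{k-1}\cup\{2(m+s)\}$.
- Otherwise, let $E_{k+1}=E_k\cup\{2\langle p,s\rangle+1\}$.

Let $X_p=\bigcup_kE_k$. The $X_p$ are uniformly decidable, and the defined $Y_p$ form a computably enumerable list of explicitly given finite sets. So $A$, the $X_p$ and the defined $Y_p$ form an indexed family $\mathcal L$.

A total learner for $\mathcal L$ conjectures $A$ if $D\subseteq A$. Otherwise it reads $p=\langle e,m\rangle$ from the least odd element of $D$. If $D$ contains a number $2(m+s)$ such that construction $p$ stops at stage $s$, it conjectures $Y_p$. If not, it conjectures the uniformly decidable set
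$$X_p\cup\{2(m+s):\text{construction }p\text{ stops at stage }s\text{ and }D\subseteq Y_p\}.$$
On a text for $X_p$ or $Y_p$, every conjecture after $A$ includes the target, so the learner is monotone. It learns $A$ and each $Y_p$. It also learns $X_p$: either the construction never stops, or $X_p$ is finite and not contained in $Y_p$.

Suppose that $h=\varphi_e$ is a $\mathbf{TxtSdMonEx}$-learner for $\mathcal L$. Choose $m$ with $H_h(A_m)=A$, and let $p=\langle e,m\rangle$. Every $E_k$ is a subset of $X_p$, so $h$ is defined on it. If the construction never stops, $h$ changes its mind infinitely often on a text for $X_p$.

So the construction stops at some stage $s$, with $X_p=E_k$. Then $H_h(E_{k-1})=H_h(E_k)=E_k$, which omits $2(m+s)$. But $A_m\subseteq E_{k-1}\subseteq Y_p$ and $2(m+s)\in H_h(A_m)\cap Y_p$, contradicting (1). ∎

The last two separations use the fact that a set-driven learner must be exactly right once it has read a finite target. A partial learner can wait before answering, and a Gold-style learner can also revise its answer without new data.

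**Lemma 12.** *We have $[\mathbf{TxtSdMonEx}]_{\bf ind}\not\subseteq[\mathcal R\mathbf{TxtSdMonBc}]_{\bf ind}$ and $\mathsf M\not\subseteq[\mathbf{TxtSdMonBc}]_{\bf ind}$.*

*Proof.* Let $W$ and $W'$ be disjoint computably enumerable sets that no decidable set separates. For $p=\langle k,m\rangle$, put $E_p=A_m\cup\{4p+1\}$. With $p$ ranging over all such pairs, define the indexed families
$$
\begin{aligned}
\mathcal L&=\{A\}\cup\{E_p:k\in W\}\cup\{E_p\cup\{2m\}:k\in W'\},\\
\mathcal L'&=\mathcal L\cup\{E_p\cup\{4p+3\}:p\in\mathbb N\}.
\end{aligned}
$$

No $\mathbf{TxtSdMonBc}$-learner $h$ for $\mathcal L$ is defined on all $E_p$. To see this, fix $m$ with $H_h(A_m)=A$. For $k\in W$, correctness gives $2m\notin H_h(E_{\langle k,m\rangle})$. For $k\in W'$, (1) gives $2m\in H_h(E_{\langle k,m\rangle})$. If $h$ were defined on all $E_p$, this would give a decidable separator.

Hence $\mathcal L\notin[\mathcal R\mathbf{TxtSdMonBc}]_{\bf ind}$. Every $E_p$ is a subset of a member of $\mathcal L'$, so also $\mathcal L'\notin[\mathbf{TxtSdMonBc}]_{\bf ind}$.

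A partial set-driven learner for $\mathcal L$ conjectures $A$ until it sees some $4p+1$. It then waits for $k$ to appear in $W$ or $W'$, and outputs the canonical name of the only possible target. This learner is monotone and explanatory.

A Gold-style learner for $\mathcal L'$ conjectures $A$ until an odd datum determines $p$. From then on, on input $\sigma$, it outputs the canonical name of

- $E_p\cup\{4p+3\}$, if $4p+3$ has appeared;
- otherwise $E_p$, if $k$ enters $W$ within $|\sigma|$ steps;
- otherwise $E_p\cup\{2m\}$.

It converges correctly on each target. The only numbers it ever drops are even numbers outside $A_m$. The only finite target with parameter $p$ that contains such a number is $E_p\cup\{2m\}$ with $k\in W'$. On this target the learner moves directly from $A$ to the correct conjecture. So it is monotone. ∎

*Proof of Theorem 9.* By Lemma 1, Lemmas 4, 5, 6 and 10 give the entries $\mathsf E$, $\mathsf C$, $\mathsf S$ and $\mathsf M$ of Figure 1, respectively. They do so for both modes of convergence, and for partial, total and $\tau(\mathbf{Cons})$-learners. In the remaining entry, $\tau(\mathbf{Cons})$-learners and total learners are equally powerful by Theorem 2(2). This leaves the four displayed powers.

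The inclusions within the diamond are trivial. Its two middle powers are incomparable by Lemmas 11 and 12, so all four inclusions are strict.

Lemma 6 puts $\mathsf S$ below the diamond. It also gives every family in $\mathsf S$ a consistent, monotone, target-cautious learner, so this inclusion is strict by Lemma 8. Lemma 10 puts the diamond below $\mathsf M$, and this inclusion is strict by Lemma 12. Finally, $\mathsf M\subsetneq\mathsf C\subsetneq\mathsf E$ follows from Theorem 2(3) and Lemma 5. ∎

We can now also say exactly when Theorem 3 needs its assumption of totality.

**Corollary 13.** *For $\Delta$, $\beta$ and $\delta'$ as in Theorem 3, we have*
$$[\tau(\mathbf{Cons})\mathbf{Txt}\beta\Delta\delta']_{\bf ind}=[\mathbf{Txt}\beta\Delta\delta']_{\bf ind}$$
*if and only if $(\Delta,\beta)$ is neither exceptional nor equal to $(\{\mathbf{Mon}\},\mathbf{Sd})$.*

*Proof.* Cases 1–4 in the proof of Theorem 3 apply to partial learners as well, and Lemma 10 covers $(\{\mathbf{Mon}\},\mathbf{Psd})$. Equality fails for exceptional pairs by Theorem 3, and for $(\{\mathbf{Mon}\},\mathbf{Sd})$ by Lemma 12. ∎

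Our results identify the conjunctions for which consistency is restrictive, but they do not order these conjunctions among themselves.

**Open Problem 1.** How many different learning powers do the exceptional pairs give, with and without consistency?
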